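# Copula-free thresholds for Cramér–von Mises monitoring of independent multivariate observations, and the worst-case copula at small levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent univariate observations, the sequential change-point tests of Kojadinovic and Verdier can be calibrated by simulation, without looking at the data. We determine how far this extends to their two Cramér–von Mises detectors for independent multivariate observations with continuous margins. The null limits depend on the copula through the eigenvalues of a covariance operator. Over all copulas in all dimensions, the largest eigenvalue is at most $\kappa=(\sqrt2+\arctan\sqrt2)^{-2}$ and the trace is at most $5/24$. Both bounds are attained in dimension two. The consequences for thresholds concern the limit of a large learning sample, which is approached uniformly in the copula and the dimension. As the level $\alpha$ tends to zero, the number of threshold steps being fixed, the smallest factor that makes univariate thresholds valid for all copulas tends to $\pi^2\kappa\approx1.758$. In the same regime, thresholds calibrated under one explicit bivariate copula have worst-case false alarm probability $\alpha\{1+o(1)\}$. For every fixed $\alpha<1/2$, a copula-free threshold is obtained from two Brownian motions. At the 5% level, it is within a factor 1.29 of the smallest valid threshold of the same shape.

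## 1. Introduction

Suppose that a *learning sample* $\boldsymbol X_1,\dots,\boldsymbol X_m$ of $d$-dimensional observations has been collected, and that $\boldsymbol X_{m+1},\dots,\boldsymbol X_n$ are then examined one at a time for a change in their distribution function (d.f.). In the closed-end version of the framework of Chu, Stinchcombe and White (1996), an alarm is raised when a *detector* first exceeds a *threshold function*. The latter should keep the probability of false alarm below a level $\alpha$ for large $m$. Except in Remark 4.4, our null hypothesis is

$$H_0:\ \boldsymbol X_1,\dots,\boldsymbol X_n\text{ are independent, with a common d.f. }F\text{ whose margins are continuous.}\tag{1.1}$$

Building on Dette and Gösmann (2020), Kojadinovic and Verdier (2021) proposed detectors that compare the empirical d.f.s before and after each candidate change point. Two of them are of Cramér–von Mises type, including the one that performed best in their experiments. When $d=1$, these detectors are distribution-free under $H_0$, so thresholds can be simulated once and tabulated. When $d>1$, their law depends on the copula of $F$, and the authors turn to a bootstrap. We ask whether a table can still be used, whatever the dimension and the copula, and how high its entries must be.

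The dependence of multivariate Cramér–von Mises limits on $F$ goes back to Rosenblatt (1952), and critical values for independent components were given by Cotterill and Csörgő (1982). It is usually dealt with by permutation (Bickel, 1969) or by changing the statistic, for instance through optimal transport (Boeckel, Spokoiny and Suvorikova, 2018). In sequential monitoring, Holmes, Kojadinovic and Verhoijsen (2022) studentize the empirical d.f. at finitely many points, and Boniece, Horváth and Trapani (2026) estimate a spectrum. The pivotal d.f.-based procedure of Bastian and Kutta (2025) concerns real-valued data.

The closest result to ours that we know of is due to Adler and Brown (1986), who identified a worst-case distribution for the one-sided bivariate Kolmogorov–Smirnov limit. For the Cramér–von Mises limit, the copula determines the integrating measure as well as the Gaussian process. We are not aware of an earlier worst-case bound, apart from the obvious bound $1/4$ on its mean.

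We find the exact maxima of the largest eigenvalue and of the trace of the limiting covariance operator. We also show that a copula which nearly maximizes the largest eigenvalue has nearly the same spectrum as one explicit bivariate copula $C^\star$. It follows that $C^\star$ is least favorable among all copulas as $\alpha\to0$, up to a factor $1+o(1)$ in the false alarm probability. In that regime, the univariate thresholds have worst-case false alarm probability $\alpha^{0.568\ldots+o(1)}$. At a fixed level we obtain lower and upper bounds on the smallest copula-free threshold, but not its exact value.

The second section recalls the detectors and establishes their null asymptotics uniformly in the copula and the dimension. The extremal problems for the eigenvalues are solved in the third section, and the fourth derives the bounds on threshold functions. Some remarks conclude the article. The proofs are gathered in four appendices.

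## 2. The detectors and their asymptotics in arbitrary dimension

After fixing notation, we reduce the worst-case probability of false alarm to a quantity that depends only on eigenvalues.

### 2.1. Detectors and threshold functions

Fix $T>0$, $\gamma\in[0,1/2]$ and $\delta\in(0,1)$. Let $n=\lfloor m(T+1)\rfloor$ and $q(s,t)=\max\{s^\gamma(t-s)^\gamma,\delta\}$, and write $F_{j:k}$ for the empirical d.f. of $\boldsymbol X_j,\dots,\boldsymbol X_k$. For $m\le j<k\le n$, put

$$J_m(j,k)=\frac1k\sum_{i=1}^k\left[\frac{j(k-j)}{m^{3/2}q(j/m,k/m)}\{F_{1:j}(\boldsymbol X_i)-F_{j+1:k}(\boldsymbol X_i)\}\right]^2 .$$

Set $J_m(k,k)=0$ and $\mathbb J_m(s,t)=J_m(\lfloor ms\rfloor,\lfloor mt\rfloor)$. The two Cramér–von Mises detector functions of Kojadinovic and Verdier (2021) are

$$\mathbb S_{m,q}(t)=\sup_{s\in[1,t]}\mathbb J_m(s,t),\qquad \mathbb T_{m,q}(t)=\int_1^t\mathbb J_m(s,t)\,ds,\qquad t\in[1,T+1].\tag{2.1}$$

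Throughout, $\mathbb D_m$ denotes either of them.

As in that work, $[1,T+1]$ is divided into a fixed number $p$ of intervals $I_1,\dots,I_p$ of equal length. Let $\mathcal T$ be the set of functions $\tau$ that take a constant value $\tau_i\in(0,\infty)$ on each $I_i$. An alarm is raised if $\sup_t\mathbb D_m(t)/\tau(t)>1$.

Under $H_0$, the detectors are unchanged if the observations are replaced by their marginal probability integral transforms $\boldsymbol U_1,\dots,\boldsymbol U_n$, whose d.f. is the copula $C$ of $F$. The probability of false alarm can thus be written $\mathrm{FA}_{m,C}(\tau)$. We denote by $\mathcal C$ the set of all copulas of all dimensions $d\ge1$.

### 2.2. Asymptotics under the null, uniformly in the copula

Let $\mu$ be the probability measure with d.f. $C$. For a Borel set $B$, put $e_B=\mathbf 1_B-\mu(B)$, and let $O_{\boldsymbol u}=\{\boldsymbol v\in[0,1]^d:\boldsymbol v\le\boldsymbol u\}$. With $e^{\otimes2}$ denoting the operator $h\mapsto\langle e,h\rangle e$ on $L^2(\mu)$, define

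$$A_C=\int e_{O_{\boldsymbol u}}^{\otimes2}\,d\mu(\boldsymbol u).$$

Let $\lambda(C)=(\lambda_1(C),\lambda_2(C),\dots)$ list its eigenvalues in nonincreasing order.

If $(Lh)(\boldsymbol u)=\langle e_{O_{\boldsymbol u}},h\rangle$, then $A_C=L^*L$, whereas $LL^*$ has kernel $C(\boldsymbol u\wedge\boldsymbol v)-C(\boldsymbol u)C(\boldsymbol v)$. Hence $\lambda(C)$ is also the spectrum of the covariance operator of $\mathbf 1(\boldsymbol U\le\cdot)$, where $\boldsymbol U=(U^{(1)},\dots,U^{(d)})$ has d.f. $C$. In particular,

$$\|\lambda(C)\|_1=\mathbb E\{V(1-V)\},\qquad\text{where } V=C(\boldsymbol U)\le U^{(1)}.\tag{2.2}$$

Let $W_1,W_2,\dots$ be independent standard Brownian motions. For a summable nonnegative sequence $\lambda$, put

$$\mathbb G_i(s,t)=\frac{tW_i(s)-sW_i(t)}{q(s,t)},\qquad \mathbb J_\lambda=\sum_{i\ge1}\lambda_i\mathbb G_i^2 .$$

Define $\mathbb D_\lambda$ from $\mathbb J_\lambda$ as in (2.1), and let

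$$M_\lambda=\sup_{t\in[1,T+1]}\frac{\mathbb D_\lambda(t)}{\tau(t)},\qquad \mathrm{FA}_C(\tau)=\mathbb P(M_{\lambda(C)}>1),\qquad \overline{\mathrm{FA}}(\tau)=\sup_{C\in\mathcal C}\mathrm{FA}_C(\tau).$$

For fixed $C$, $\mathbb D_{\lambda(C)}$ is the Karhunen–Loève form of the limit in Proposition 2.5 of Kojadinovic and Verdier (2021). Appendix B shows that the approximation needs no restriction on the dimension.

**Proposition 2.1.** *Under $H_0$ in (1.1), for every $\tau\in\mathcal T$,*

$$\sup_{C\in\mathcal C}|\mathrm{FA}_{m,C}(\tau)-\mathrm{FA}_C(\tau)|\to0\qquad\text{as }m\to\infty.$$

*Consequently, $\sup_{C\in\mathcal C}\mathrm{FA}_{m,C}(\tau)\to\overline{\mathrm{FA}}(\tau)$.*

We call $\tau$ *copula-free at level $\alpha$* if $\overline{\mathrm{FA}}(\tau)\le\alpha$. This condition is necessary for $\tau$ to hold its level asymptotically under each fixed copula. By Proposition 2.1, it is sufficient even when $d$ and $C$ vary arbitrarily with $m$.

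## 3. The largest eigenvalues that a copula can produce

For $a\in(0,1]$ and a standard uniform $U$, let $C_a$ be the copula of the vector equal to $(U,U)$ if $U\le a$, and to $(U,1+a-U)$ otherwise. It is an ordinal sum of the two Fréchet–Hoeffding bounds (see Nelsen, 2006). Up to a null set, the orthant below the point with first coordinate $x$ is $\{U\le x\wedge a\}$. Therefore $A_{C_a}$ can be identified with

$$\int_0^1e_{[0,x\wedge a]}^{\otimes2}\,dx\qquad\text{on }L^2[0,1].\tag{3.1}$$

The points of the decreasing segment are pairwise incomparable, so a fraction $1-a$ of the integrating measure falls on a single indicator. This is what produces a large eigenvalue.

The copula $C_1$ gives exactly the univariate detectors, with $\lambda_i(C_1)=(i\pi)^{-2}$ and $\|\lambda(C_1)\|_1=1/6$. Put

$$\omega=\sqrt2+\arctan\sqrt2,\qquad \kappa=\omega^{-2}=0.1781\ldots,\qquad a^\star=\frac{\arctan\sqrt2}{\omega}=0.4031\ldots,$$

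and let $C^\star=C_{a^\star}$ and $\lambda^\star=\lambda(C^\star)$. The proofs of the next two results are given in Appendix C.

**Theorem 3.1.**

*(i) For every $C\in\mathcal C$, $\lambda_1(C)\le\kappa$. Equality holds for $C^\star$.*

*(ii) For every $C\in\mathcal C$, $\|\lambda(C)\|_1\le5/24$. Equality holds for $C_{1/2}$.*

*(iii) If $C^{(l)}\in\mathcal C$ are copulas of arbitrary dimensions with $\lambda_1(C^{(l)})\to\kappa$, then $\|\lambda(C^{(l)})-\lambda^\star\|_1\to0$.*

There is a general reason why both extremal copulas are bivariate. Given $0=c_0<\dots<c_J=1$, call *staircase copula* the copula of the vector equal to $(U,c_{j-1}+c_j-U)$ when $U\in(c_{j-1},c_j]$.

**Proposition 3.2.** *For all $w_1\ge\dots\ge w_r\ge0$, the supremum of $\sum_{i\le r}w_i\lambda_i(C)$ over $\mathcal C$ equals its supremum over the staircase copulas.*

*Remark 3.3.* The lower bounds in this work do not depend on singularity or on $d=2$. Repeating a coordinate embeds $C_a$ in any dimension $d\ge2$ without changing its spectrum. In a fixed dimension, each power sum $\sum_i\lambda_i(C)^r$, $r\ge1$, is the integral of a cyclic product of covariance kernels against $\mu^{\otimes r}$. It is therefore continuous under uniform convergence of $C$, and it follows that $C\mapsto\lambda(C)$ is continuous in $\ell^1$. The spectrum of $C_a$ is thus approached by those of its Bernstein approximations, which have polynomial densities.

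## 4. Copula-free threshold functions

Fix a shape $\tau\in\mathcal T$ and consider its multiples. Let $x_\alpha(\lambda)$ be the quantile of order $1-\alpha$ of $M_\lambda$, and abbreviate $x_\alpha\{\lambda(C)\}$ to $x_\alpha(C)$. Then $x_\alpha(C_1)\tau$ is the univariate threshold function of that shape. The function $x\tau$ is copula-free at level $\alpha$ if and only if

$$x\ge\bar x_\alpha:=\sup_{C\in\mathcal C}x_\alpha(C).$$

We first bound $\bar x_\alpha$ at a fixed level, and then let $\alpha$ tend to zero.

### 4.1. Bounds at a fixed level

Bounds on partial sums of eigenvalues control expectations of convex functions, as in Marshall and Proschan (1965), but they do not directly control quantiles. Tail comparisons such as those of Székely and Bakirov (2003) concern a single quadratic form, while $M_\lambda$ is a supremum of such forms. We therefore compare the quantile with an expected shortfall taken at a larger level.

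Let $Z$ be standard normal with d.f. $\Phi$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. For $\alpha\in(0,1/2)$, define $b_\alpha$ by $\mathbb E(Z\mid Z>b_\alpha)=z_\alpha$, put $\beta=\mathbb P(Z>b_\alpha)$, and let

$$\mathrm{es}_\alpha(\lambda)=\frac1\beta\int_0^\beta x_u(\lambda)\,du,\qquad \rho(\alpha)=1+\frac1\beta\,\mathbb E\Big(\frac{Z^2}{z_{\alpha/2}^2}-1\Big)_+ .$$

Numerically, $(\beta,\rho)\approx(0.1255,1.181)$ for $\alpha=0.05$, and $(\beta,\rho)\approx(0.0258,1.106)$ for $\alpha=0.01$. Finally, let

$$\lambda^\sharp=(\kappa,\ 5/24-\kappa,\ 0,\ 0,\dots).$$

The two theorems of this section are established in Appendix D.

**Theorem 4.1.** *For either detector in (2.1), every $\tau\in\mathcal T$ and every $\alpha\in(0,1/2)$,*

$$\frac{5}{4\rho(\alpha)}\,x_\alpha(C_1)\ \le\ x_\alpha(C_{1/2})\ \le\ \bar x_\alpha\ \le\ \mathrm{es}_\alpha(\lambda^\sharp)\ \le\ 1.09\,\rho(\alpha)\,x_\alpha(C_{1/2}).\tag{4.1}$$

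*Moreover, $\mathrm{es}_\alpha\{\lambda(C)\}$ has the same supremum over $\mathcal C$ as over the bivariate copulas, and $\bar x_\alpha$ is at most $\rho(\alpha)$ times the supremum of $x_\alpha(C)$ over the bivariate copulas.*

Since $\rho(0.05)$ and $\rho(0.01)$ are smaller than $5/4$, univariate thresholds of every shape are liberal under $C_{1/2}$ at both levels.

In the other direction, $\mathrm{es}_\alpha(\lambda^\sharp)\tau$ is copula-free. To compute it, one simulates $M_{\lambda^\sharp}$, which involves two Brownian motions, and averages the largest fraction $\beta$ of the values. It exceeds the smallest copula-free multiple of $\tau$ by a factor of at most 1.29 at the 5% level, and at most 1.21 at the 1% level.

### 4.2. The worst case at small levels

**Theorem 4.2.** *Fix $p$, $T$, $\gamma$, $\delta$ and either detector in (2.1). The following statements hold as $\alpha\to0$.*

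*(i) The copula $C^\star$ is asymptotically least favorable:*

$$\sup\{\overline{\mathrm{FA}}(\tau):\tau\in\mathcal T,\ \mathrm{FA}_{C^\star}(\tau)\le\alpha\}=\alpha\{1+o(1)\}.$$

*(ii) Uniformly in $\tau\in\mathcal T$, each of $\bar x_\alpha$, $x_\alpha(C^\star)$ and $\mathrm{es}_\alpha(\lambda^\sharp)$ equals $\{\pi^2\kappa+o(1)\}\,x_\alpha(C_1)$, where $\pi^2\kappa=1.7578\ldots$*

*(iii) Uniformly over the $\tau\in\mathcal T$ with $\mathrm{FA}_{C_1}(\tau)=\alpha$, both $\mathrm{FA}_{C^\star}(\tau)$ and $\overline{\mathrm{FA}}(\tau)$ equal $\alpha^{1/(\pi^2\kappa)+o(1)}$.*

Parts (ii) and (iii) depend only on the largest eigenvalue. Part (i) needs Theorem 3.1(iii), because the other eigenvalues affect the false alarm probability by a constant factor.

Uniformity in $\tau$ matters for the conditional-quantile thresholds of Kojadinovic and Verdier (2021, Section 3.2), whose shape changes with $\alpha$. Part (i) applies to these thresholds when they are computed from the limit law under $C^\star$.

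*Remark 4.3.* Theorem 3.1 also concerns the classical one- and two-sample Cramér–von Mises statistics. Their null limit is $\sum_i\lambda_i(C)Z_i^2$, with independent standard normal $Z_i$. The univariate 5% and 1% critical values are 0.461 and 0.743 (Anderson and Darling, 1952). Under $C^\star$, the term $\kappa Z_1^2$ alone exceeds them with probabilities above 0.10 and 0.04.

*Remark 4.4.* Serial dependence of known strength only rescales the problem. Fix $\nu\ge1$. Consider the stationary sequences with continuous margins that satisfy the mixing condition of Proposition 2.5 of Kojadinovic and Verdier (2021) and for which

$$\limsup_{k\to\infty}\frac1k\mathrm{Var}\sum_{i\le k}\varphi(\boldsymbol U_i)\le\nu\,\mathrm{Var}\,\varphi(\boldsymbol U_1)\qquad\text{for all bounded measurable }\varphi.$$

For each such sequence, that proposition gives the limit $\mathbb D_{\tilde\lambda}$, where $\tilde\lambda$ is the spectrum of the long-run covariance operator. Taking $\varphi(\boldsymbol v)=\langle\mathbf 1(\boldsymbol v\le\cdot),h\rangle$ and using the min-max principle yields $\tilde\lambda_i\le\nu\lambda_i(C)$ for all $i$. Equality holds for the Markov chain that keeps its value with probability $(\nu-1)/(\nu+1)$ and is otherwise redrawn from $C$. The supremum of the limiting false alarm probability over this class is therefore exactly $\overline{\mathrm{FA}}(\tau/\nu)$. Uniform convergence is not claimed here.

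*Remark 4.5.* The Kolmogorov–Smirnov detector of Kojadinovic and Verdier (2021) has no threshold function that is valid in all dimensions. When the components are independent, it dominates $d$ independent univariate detectors. Its limiting false alarm probability thus tends to one as $d\to\infty$, for every $\tau\in\mathcal T$.

## 5. Concluding remarks

For independent observations, data-free calibration of the Cramér–von Mises detectors extends to all dimensions at once. At small levels, the thresholds must be raised by the factor $\pi^2\kappa$, all of which is already needed for $d=2$.

A copula-free threshold can be very conservative for a particular copula. For independent components, the trace in (2.2) is only $2^{-d}-3^{-d}$. Resampling adapts to this, which no table can do.

The exact value of $\bar x_\alpha$ at a fixed level remains open. So does the question whether bivariate copulas always suffice for quantiles, as they do for expected shortfalls.

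## Appendix A: Auxiliary results on the limit distributions

Write $N_i$ for $M_\lambda$ when $\lambda$ is the $i$th unit vector. The $N_i$ are independent, identically distributed and integrable. Pathwise, $\lambda\mapsto M_\lambda$ is nondecreasing, positively homogeneous and subadditive, and $M_\lambda\le\sum_i\lambda_iN_i$. The law of $M_\lambda$ is invariant under permutations of $\lambda$.

The variable $M_\lambda^{1/2}$ is the supremum of the absolute values of a centered Gaussian family, which may be taken countable. For the two detectors, the families are respectively

$$\tau(t)^{-1/2}\sum_i\lambda_i^{1/2}c_i\mathbb G_i(s,t)\qquad\text{and}\qquad\tau(t)^{-1/2}\sum_i\lambda_i^{1/2}\int_1^tc_i(s)\mathbb G_i(s,t)\,ds,$$

with $\sum_ic_i^2\le1$ in the first case and $\sum_i\int c_i^2\le1$ in the second. The supremum of the variances is $\sigma_\lambda^2=\sigma^2(\tau)\max_i\lambda_i$, where $\sigma^2(\tau)>0$ is its value for a unit vector.

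We use three classical facts about such a supremum $X=M_\lambda^{1/2}$.

- **(G1)** The function $r\mapsto\Phi^{-1}\{\mathbb P(X\le r)\}$ is concave (Ehrhard, 1983).
- **(G2)** For $z\ge0$, $\mathbb P\{X>\mathrm{med}(X)+\sigma_\lambda z\}\le\mathbb P(Z>z)$ (Borell, 1975).
- **(G3)** If $r,c>0$ and $\mathbb P(X>r)\le\mathbb P(|Z|>c)$, then $\mathbb P(X>ur)\le\mathbb P(|Z|>uc)$ for all $u\ge1$ (Latała and Oleszkiewicz, 1999).

Let $f_\lambda(z)$ be the quantile of order $\Phi(z)$ of $M_\lambda^{1/2}$. Then $M_\lambda$ has the law of $f_\lambda(Z)^2$, and

$$x_\alpha(\lambda)=f_\lambda(z_\alpha)^2,\qquad \mathrm{es}_\alpha(\lambda)=\mathbb E\{f_\lambda(Z)^2\mid Z>b_\alpha\}.\tag{A.1}$$

Derivatives of convex functions are understood as right derivatives.

**Lemma A.1.** *The function $f_\lambda$ is nonnegative, nondecreasing and convex. For $z>0$,*

$$\sigma_\lambda z\le f_\lambda(z)\le\sigma_\lambda z+f_\lambda(0),\qquad |(f_\lambda^2)'(z)-2\sigma_\lambda^2z|\le2\sigma_\lambda f_\lambda(0).$$

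*Proof.* Convexity follows from (G1) by inversion. The lower bound on $f_\lambda$ holds because $X$ dominates each member of the Gaussian family, and the upper bound is (G2). By convexity, these bounds give $\sigma_\lambda-f_\lambda(0)/z\le f_\lambda'(z)\le\sigma_\lambda$. The last claim follows from $(f_\lambda^2)'=2f_\lambda f_\lambda'$ and $f'_\lambda\ge0$. ∎

For nonincreasing sequences, write $\lambda\prec_w\lambda'$ if $\sum_{i\le r}\lambda_i\le\sum_{i\le r}\lambda_i'$ for all $r$. The first inequality below extends to upper quantiles the argument by which Kwapień (1994) bounded the median by the mean.

**Lemma A.2.** *Let $\alpha\in(0,1/2)$.*

*(i) For every $\lambda$, $x_\alpha(\lambda)\le\mathrm{es}_\alpha(\lambda)\le\rho(\alpha)x_\alpha(\lambda)$.*

*(ii) The map $\mathrm{es}_\alpha$ is nondecreasing, convex and positively homogeneous. There is a set $\mathcal W$ of finitely supported, nonincreasing, nonnegative sequences such that $\mathrm{es}_\alpha(\lambda)=\sup_{w\in\mathcal W}\sum_iw_i\lambda_i$ for all nonincreasing $\lambda$. In particular, $\lambda\prec_w\lambda'$ implies $\mathrm{es}_\alpha(\lambda)\le\mathrm{es}_\alpha(\lambda')$.*

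*Proof.* We use the representation of Rockafellar and Uryasev (2002),

$$\mathrm{es}_\alpha(\lambda)=\min_{x\in\mathbb R}\{x+\beta^{-1}\mathbb E(M_\lambda-x)_+\}.\tag{A.2}$$

(i) We may assume $\lambda\ne0$. The function $f_\lambda^2$ is convex and $\mathbb E(Z\mid Z>b_\alpha)=z_\alpha$, so the first inequality is Jensen's inequality in (A.1). With $x=x_\alpha(\lambda)>0$, (G3) gives $\mathbb P(M_\lambda>ux)\le\mathbb P(Z^2>uz_{\alpha/2}^2)$ for $u\ge1$. Integrating over $u$ and using (A.2) gives the second inequality.

(ii) By (A.2), $\mathrm{es}_\alpha$ inherits monotonicity, homogeneity and subadditivity from $M_\lambda$. Hence

$$(\lambda_1,\dots,\lambda_r)\mapsto\mathrm{es}_\alpha(|\lambda_1|,\dots,|\lambda_r|,0,\dots)$$

is a norm on $\mathbb R^r$ that is invariant under permutations and sign changes. At a nonincreasing nonnegative vector, it equals the supremum of $\sum_iw_i\lambda_i$ over the nonincreasing nonnegative $w$ in the dual unit ball. Truncating $\lambda$ after $r$ terms lowers $\mathrm{es}_\alpha$ by at most $\beta^{-1}\mathbb E(N_1)\sum_{i>r}\lambda_i$, so we may take the union of these sets over $r$. The last claim follows by summation by parts. ∎

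## Appendix B: Proof of Proposition 2.1

Let $C^{(m)}\in\mathcal C$ be arbitrary. By a subsequence argument, we may assume that $\lambda_i(C^{(m)})\to\lambda_i$ for each $i$ and that $\|\lambda(C^{(m)})\|_1\to\|\lambda\|_1+\zeta$, with $\zeta\ge0$. Define $M_\infty$ as $M_\lambda$ was defined, but from

$$\mathbb J_\lambda(s,t)+\zeta\,st(t-s)/q(s,t)^2 .$$

It suffices to show that $\sup_t\mathbb D_m(t)/\tau(t)$ and $M_{\lambda(C^{(m)})}$ both converge in law to $M_\infty$, and that $\mathbb P(M_\infty=1)=0$. Inner products below are taken in $L^2(\mu)$, where $\mu$ has d.f. $C^{(m)}$. No constant depends on the copula.

*Step 1: the integrating measure.* Let $Y_i=\mathbf 1(\boldsymbol U_i\le\cdot)-C^{(m)}$. For given $(j,k)$, we have $J_m(j,k)=k^{-1}\sum_{l\le k}\Delta(\boldsymbol U_l)^2$, where $\Delta=m^{-1/2}\sum_{i\le k}c_iY_i$ and the $c_i$ are deterministic with $|c_i|\le(T+1)/\delta$. Thus

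$$J_m(j,k)-\|\Delta\|^2=\frac1{mk}\sum_{i,i',l\le k}c_ic_{i'}\{Y_i(\boldsymbol U_l)Y_{i'}(\boldsymbol U_l)-\langle Y_i,Y_{i'}\rangle\}.$$

The expression in braces is bounded by 2. It integrates to zero with respect to any observation whose index occurs exactly once in $(i,i',l)$.

In the expansion of the sixth moment, a term therefore vanishes unless every index occurs at least twice among the 18 positions. There remain $O(k^9)$ terms, so the sixth moment is $O(m^{-3})$. A union bound over the $O(m^2)$ pairs $(j,k)$ shows that the largest of these differences tends to zero in probability.

*Step 2: weak convergence.* Let $\mathbb B_m(s)=m^{-1/2}\sum_{i\le ms}Y_i$. At $(s,t)=(j/m,k/m)$, we have $\Delta=\{t\mathbb B_m(s)-s\mathbb B_m(t)\}/q(s,t)$. By the continuous mapping theorem, the first convergence follows from

$$\langle\mathbb B_m(s),\mathbb B_m(t)\rangle\ \leadsto\ \sum_i\lambda_iW_i(s)W_i(t)+\zeta(s\wedge t)\qquad\text{in }\ell^\infty([0,T+1]^2).\tag{B.1}$$

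Since $\|Y_i\|\le1$, we have $\mathbb E\|\sum_{j<i\le k}Y_i\|^4\le3(k-j)^2$. Kolmogorov's chaining argument then bounds a Hölder norm of the linear interpolation of $\mathbb B_m$ in $L^4$, with a constant that does not depend on the Hilbert space. The interpolation error is at most $m^{-1/2}$. Hence the process on the left of (B.1) is asymptotically tight.

For the finite-dimensional distributions, project on the first $r$ eigenvectors of the covariance operator of $Y_1$. The coordinates of $Y_1$ are bounded by 1 and uncorrelated. By Lindeberg's theorem, those of $\mathbb B_m$ converge jointly to $\lambda_i^{1/2}W_i$, $i\le r$.

The orthogonal complement contributes to $\langle\mathbb B_m(s),\mathbb B_m(t)\rangle$ a variable with mean $m^{-1}\lfloor m(s\wedge t)\rfloor\sum_{i>r}\lambda_i(C^{(m)})$ and variance at most

$$\frac n{m^2}+\frac{2n^2}{m^2}\sum_{i>r}\lambda_i(C^{(m)})^2=O\Big(\frac1m+\frac1r\Big).$$

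Letting $m\to\infty$ and then $r\to\infty$ proves (B.1).

The $\ell^2$-valued Brownian motion $(\lambda_i(C^{(m)})^{1/2}W_i)_{i\ge1}$ satisfies the same moment bounds. The same argument therefore gives the convergence of $M_{\lambda(C^{(m)})}$.

*Step 3: no atom at 1.* We first show that every copula satisfies

$$\lambda_1(C)\ge\|\lambda(C)\|_1^3/3.\tag{B.2}$$

Let $\bar C(\boldsymbol v)=\mathbb P(\boldsymbol U\ge\boldsymbol v)$, let $\theta=\mathbb E\bar C(\boldsymbol U)=\mathbb EV\ge\|\lambda(C)\|_1$, and put $h=\bar C-\theta$. By Fubini's theorem, $\int Lh\,d\mu=\|h\|^2$. Hence $\lambda_1(C)\|h\|^2\ge\|Lh\|^2\ge\|h\|^4$. Since $\bar C(\boldsymbol U)\le1-U^{(1)}$, we also have $\|h\|^2\ge\int_0^\theta(\theta-x)^2dx=\theta^3/3$. This proves (B.2).

Convexity of $f_\lambda$ is preserved under convergence in law. Thus $M_\infty$ has the law of $f(Z)^2$ for a nonnegative, nondecreasing, convex $f$, and its only possible atom is at its essential infimum.

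Let $r_0$ be the deterministic value of $M_\infty$ obtained by omitting $\mathbb J_\lambda$. Then $r_0\le M_\infty\le r_0+\sum_i\lambda_iN_i$. The last sum is arbitrarily small with positive probability: use Brownian small-ball probabilities for finitely many terms and Markov's inequality for the independent remainder. So the essential infimum is $r_0$.

Only the case $r_0=1$ remains. Then $\zeta>0$, and $\lambda_1>0$ by (B.2). The supremum defining $r_0$ is attained at some $t>1$ in the closure of an interval $I_i$ and, for the first detector, at some $s<t$. Adding $\lambda_1\mathbb G_1^2$ strictly increases the value there, almost surely. Hence $\mathbb P(M_\infty=1)=0$. ∎

## Appendix C: Proofs of Theorem 3.1 and Proposition 3.2

In this appendix, $a=a^\star$, so that $\omega(1-a)=\sqrt2$, $\cos(\omega a)=1/\sqrt3$ and $\sin(\omega a)=\sqrt{2/3}$. For a nonnegative nonincreasing $g\in L^2[0,1]$, put

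$$G(x)=\int_0^xg,\qquad \psi_g=\min\{G,\ G(1)/2\}.$$

Let $g^\star(x)=\sqrt2\cos\{\omega(x\wedge a)\}$, with primitive $G^\star$. Let $h^\star$ equal $g^\star$ on $[0,a]$ and $-g^\star$ on $(a,1]$. Direct integration gives $G^\star(a)=G^\star(1)/2$. Hence $\int h^\star=0$ and $\psi_{g^\star}(x)=G^\star(x\wedge a)$. It also gives

$$\int_0^1(g^\star)^2=a+\frac{1-a}3+\frac{2(1-a)}3=1,\qquad\int_0^1\psi_{g^\star}^2=\kappa\Big\{a-\frac{1-a}3+\frac{4(1-a)}3\Big\}=\kappa.\tag{C.1}$$

**Lemma C.1.** *For every nonnegative nonincreasing $g\in L^2[0,1]$, we have $\int\psi_g^2\le\kappa\int g^2$. Equality holds only for multiples of $g^\star$.*

*Proof.* Let $g\ne0$, and choose $c\in(0,1/2]$ with $G(c)=G(1)/2$. We have $\omega c<\pi$, and $G(x)^2=o(x)$ as $x\to0$. As in the classical proof of Wirtinger's inequality, integration by parts gives

$$\int_0^c(g^2-\omega^2G^2)=\omega\cot(\omega c)\,G(c)^2+\int_0^c\{g(x)-\omega\cot(\omega x)G(x)\}^2dx.$$

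By the Cauchy–Schwarz inequality, $\int_c^1g^2\ge G(c)^2/(1-c)$. With $y=\omega(1-c)$, it follows that

$$\int_0^1g^2-\omega^2\int_0^1\psi_g^2\ \ge\ \omega\,G(c)^2\{\cot(\omega-y)-(y-1/y)\}.\tag{C.2}$$

Let $\chi(y)=y+\operatorname{arccot}(y-1/y)$ for $y>0$, with arccot taking values in $(0,\pi)$. Then

$$\chi'(y)=\frac{y^2(y^2-2)}{y^4-y^2+1}.$$

So $\chi$ has its unique minimum at $\sqrt2$, where it equals $\omega$. Therefore $\operatorname{arccot}(y-1/y)\ge\omega-y>0$, and the right-hand side of (C.2) is nonnegative.

Equality forces $c=a$, forces $G$ to be proportional to $\sin(\omega x)$ on $[0,a]$, and forces $g=G(a)/(1-a)$ on $(a,1)$. Then $g$ is a multiple of $g^\star$. ∎

*Proof of Theorem 3.1(i).* The operator $A_C$ annihilates constants. Hence $\lambda_1(C)$ is the supremum of $\mathbb E\{H(\boldsymbol U)^2\}$ over the $h$ with $\int h\,d\mu=0$ and $\int h^2d\mu=1$, where $H(\boldsymbol u)=\int_{O_{\boldsymbol u}}h\,d\mu$.

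Let $g$ be the decreasing rearrangement of $|h|$. For a Borel set $B$, we have $|\int_Bh\,d\mu|\le G\{\mu(B)\}$. We also have $|\int_Bh\,d\mu|\le G(1)/2$, because the positive and negative parts of $h$ each have integral $G(1)/2$. Since $\psi_g$ is nondecreasing and $V\le U^{(1)}$,

$$|H(\boldsymbol U)|\le\psi_g(V)\le\psi_g(U^{(1)}).\tag{C.3}$$

As $U^{(1)}$ is uniform, Lemma C.1 gives $\lambda_1(C)\le\kappa$. For $C^\star$, the choice $h=h^\star$ in (3.1) gives equality, by (C.1). ∎

*Proof of Theorem 3.1(ii).* Let $\tilde V=U^{(1)}\wedge\frac12$. From $V\le U^{(1)}$ we get $V(1-V)\le\tilde V(1-\tilde V)$. The right-hand side has mean $1/12+1/8=5/24$. Under $C_{1/2}$, $V=\tilde V$ almost surely. The claim follows from (2.2). ∎

*Proof of Theorem 3.1(iii).* We suppress the dependence of $\mu$, $\boldsymbol U$ and $V$ on $l$. Let $h_l$ be a unit eigenfunction for $\lambda_1(C^{(l)})$, and define $H_l$ and $g_l$ from it as above. Since $\mu$ has no atoms, there is a function $\eta_l$ that is uniformly distributed under $\mu$ and satisfies $|h_l|=g_l(\eta_l)$ almost everywhere (Ryff's theorem; see Bennett and Sharpley, 1988, Chapter 2).

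*Step 1: near equality.* By (C.3) and Lemma C.1, $\int\psi_{g_l}^2\to\kappa$. Any weak subsequential limit $g$ of $g_l$ in $L^2$ is nonnegative and nonincreasing, with $\|g\|\le1$. Along the subsequence, $\psi_{g_l}\to\psi_g$ uniformly. Lemma C.1 then forces $g=g^\star$. Since the norms converge, $g_l\to g^\star$ strongly.

All three members of (C.3) have second moments tending to $\kappa$, so their differences tend to zero in probability. Using $g^\star\ge\sqrt{2/3}$, we obtain

$$|H_l(\boldsymbol U)|-G^\star(V\wedge a)\to0,\qquad V\wedge a-U^{(1)}\wedge a\to0\qquad\text{in probability.}\tag{C.4}$$

In the next two steps, we consider Borel sets $B_l$ such that

$$\mu(B_l)\to v,\qquad\Big|\int_{B_l}h_l\,d\mu\Big|\to G^\star(v\wedge a).\tag{C.5}$$

*Step 2: the case $v\le a$.* Since $\||h_l|-g^\star(\eta_l)\|\to0$, we have $\int_{B_l}g^\star(\eta_l)\,d\mu\ge G^\star(v)-o(1)$. Therefore

$$\int\{\mathbf 1(\eta_l\le v)-\mathbf 1_{B_l}\}\{g^\star(\eta_l)-g^\star(v)\}\,d\mu\le o(1).$$

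The integrand is nonnegative, and $g^\star$ is strictly decreasing on $[0,v]$. Hence $\mu(\{\eta_l\le v\}\setminus B_l)\to0$. As $\mu(B_l)\to v$, it follows that $\mu(B_l\,\triangle\,\{\eta_l\le v\})\to0$.

*Step 3: the case $v>a$.* We first determine the sign of $h_l$. By (C.4) and the uniformity of $U^{(1)}$, there are points $\boldsymbol u_l$ with $C^{(l)}(\boldsymbol u_l)\to a$ and $|H_l(\boldsymbol u_l)|\to G^\star(a)$. Put $E_l=\{\eta_l\le a\}$. Step 2, applied to $O_{\boldsymbol u_l}$, gives $|\int_{E_l}h_l\,d\mu|\to G^\star(a)$.

Change the sign of $h_l$ if necessary. Since $h_l$ is centered, its integrals over $E_l$ and $E_l^c$ then tend to $G^\star(a)$ and $-G^\star(a)$. The integrals of $|h_l|$ over both sets tend to $G^\star(a)$. Consequently, $\int|h_l-h^\star(\eta_l)|\,d\mu\to0$.

For every Borel set $B$,

$$G^\star(a)-\int_Bh^\star(\eta_l)\,d\mu=\int_{B\triangle E_l}g^\star(\eta_l)\,d\mu,\qquad G^\star(a)+\int_Bh^\star(\eta_l)\,d\mu=\int_{B\triangle E_l^c}g^\star(\eta_l)\,d\mu.$$

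Since $g^\star\ge\sqrt{2/3}$, (C.5) with $v>a$ implies $\min\{\mu(B_l\triangle E_l),\mu(B_l\triangle E_l^c)\}\to0$.

*Step 4: the operators.* We have $e_{B^c}^{\otimes2}=e_B^{\otimes2}$ and, in trace norm,

$$\|e_B^{\otimes2}-e_{B'}^{\otimes2}\|_{\rm tr}\le\|e_B-e_{B'}\|(\|e_B\|+\|e_{B'}\|)\le\mu(B\triangle B')^{1/2}.\tag{C.6}$$

In both cases, (C.5) therefore implies $\|e_{B_l}^{\otimes2}-e^{\otimes2}_{\{\eta_l\le v\wedge a\}}\|_{\rm tr}\to0$. This holds for every sequence of sets and along every subsequence. Together with (C.4), it shows that

$$\big\|e^{\otimes2}_{O_{\boldsymbol U}}-e^{\otimes2}_{\{\eta_l\le U^{(1)}\wedge a\}}\big\|_{\rm tr}\to0\qquad\text{in probability.}$$

By bounded convergence, $\|A_{C^{(l)}}-\int_0^1e^{\otimes2}_{\{\eta_l\le x\wedge a\}}dx\|_{\rm tr}\to0$. The second operator has spectrum $\lambda^\star$, by (3.1). By Lidskii's inequality, the $\ell^1$ distance between the ordered spectra of two positive trace-class operators is at most their trace-norm distance (see Bhatia, 1997, and approximate by finite-rank operators). This proves the claim. ∎

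*Proof of Proposition 3.2.* Fix $C\in\mathcal C$ and $\varepsilon>0$. Let $h_1,\dots,h_r$ be orthonormal eigenvectors for the first $r$ eigenvalues of $A_C$, and put $\varphi(B)=\sum_{i\le r}w_i\langle e_B,h_i\rangle^2$. By (C.6),

$$|\varphi(B)-\varphi(B')|\le w_1\,\mu(B\triangle B')^{1/2}.$$

In particular, $\boldsymbol u\mapsto\varphi(O_{\boldsymbol u})$ is continuous.

We construct nested orthants, starting from $B_0=[0,1]^d$. If $\mu(B_{j-1})>0$, choose $\boldsymbol u\in B_{j-1}$ maximizing $\varphi(O_{\boldsymbol u})$. Lower its first coordinate until the mass of $O_{\boldsymbol u}$ has dropped by $\varepsilon$ or equals zero, and call the resulting orthant $B_j$.

By transitivity of the componentwise order, $B_j\subset B_{j-1}$. A null set is reached after finitely many steps. For every $\boldsymbol v\in B_{j-1}$, we have $\varphi(O_{\boldsymbol v})\le\varphi(B_j)+w_1\sqrt\varepsilon$. With $A'=\sum_j\mu(B_{j-1}\setminus B_j)\,e_{B_j}^{\otimes2}$, it follows that

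$$\sum_{i\le r}w_i\lambda_i(C)=\int\varphi(O_{\boldsymbol v})\,d\mu(\boldsymbol v)\le\sum_{i\le r}w_i\langle A'h_i,h_i\rangle+w_1\sqrt\varepsilon\le\sum_{i\le r}w_i\lambda_i(A')+w_1\sqrt\varepsilon.$$

The last step is Ky Fan's maximum principle combined with summation by parts.

The operator of a staircase copula is $\sum_j(c_j-c_{j-1})e^{\otimes2}_{[0,c_{j-1}]}$. Take the numbers $\mu(B_j)$ as its breakpoints. Because the $B_j$ are nested, the weights and the Gram matrix of the vectors then agree with those of $A'$. The two operators thus have the same nonzero eigenvalues. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix D: Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* We first show that

$$\lambda_i(C_{1/2})\le\{2\pi(i-1)\}^{-2},\qquad i\ge2.\tag{D.1}$$

In the representation (3.1), let $H(x)=\langle e_{[0,x]},h\rangle$, so that $\int(H')^2\le\|h\|^2$. Impose $i-1$ linear constraints on $h$: that $H(1/2)=0$, and that the first $i-2$ sine coefficients of $H$ on $[0,1/2]$ vanish. The quadratic form is then $\int_0^{1/2}H^2\le\{2\pi(i-1)\}^{-2}\|h\|^2$. The min-max principle gives (D.1).

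The sequences $\frac54\lambda(C_1)$ and $\lambda(C_{1/2})$ both sum to $5/24$. By (D.1), every term of the second sequence after the first is at most the corresponding term of the first sequence. Hence $\frac54\lambda(C_1)\prec_w\lambda(C_{1/2})$.

Subtracting the bounds (D.1) from the trace gives

$$\lambda_1(C_{1/2})\ge\frac16>\frac\kappa{1.09},\qquad\lambda_1(C_{1/2})+\lambda_2(C_{1/2})\ge\frac16+\frac1{4\pi^2}>\frac{5/24}{1.09}.$$

Together with Theorem 3.1, this yields $\lambda(C)\prec_w\lambda^\sharp\prec_w1.09\,\lambda(C_{1/2})$ for every $C\in\mathcal C$. Lemma A.2 now gives

$$\tfrac54x_\alpha(C_1)\le\mathrm{es}_\alpha\{\tfrac54\lambda(C_1)\}\le\mathrm{es}_\alpha\{\lambda(C_{1/2})\}\le\rho(\alpha)x_\alpha(C_{1/2})$$

and

$$x_\alpha(C)\le\mathrm{es}_\alpha\{\lambda(C)\}\le\mathrm{es}_\alpha(\lambda^\sharp)\le1.09\,\rho(\alpha)x_\alpha(C_{1/2}).$$

This proves (4.1).

For the last statement, apply Proposition 3.2 to each $w\in\mathcal W$ in Lemma A.2(ii) and exchange the suprema. The bound on $\bar x_\alpha$ then follows from Lemma A.2(i). ∎

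*Proof of Theorem 4.2.* Every threshold function is a multiple of one with $\sigma(\tau)=1$, and we normalize $\tau$ in this way. Below, the constants $K,K_1,K_2$ and all $o(1)$ terms are uniform over the normalized $\tau$ and over $\|\lambda\|_1\le1$.

We can write $\sigma^2(\tau)=\max_is_i^2/\tau_i$, where the $s_i>0$ do not depend on $\tau$. The normalization gives $\tau_i\ge s_i^2$, so $\mathbb EN_1$ is bounded. By Markov's inequality, $f_\lambda(0)\le K_1$. Lemma A.1 then yields, for $z>0$,

$$\sigma_\lambda z\le f_\lambda(z)\le\sigma_\lambda z+K_1,\qquad|(f_\lambda^2)'(z)-2\sigma_\lambda^2z|\le2K_1,\qquad\sigma_\lambda^2=\max_i\lambda_i.\tag{D.2}$$

*Step 1: quantile and expected shortfall.* Let $v_\alpha=\mathrm{Var}(Z\mid Z>b_\alpha)$, which tends to zero since $b_\alpha\to\infty$. By (D.2), $f_\lambda(z)^2-\sigma_\lambda^2z^2$ is $2K_1$-Lipschitz on $[0,\infty)$. For small $\alpha$, (A.1) therefore gives

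$$0\le\mathrm{es}_\alpha(\lambda)-x_\alpha(\lambda)\le v_\alpha+2K_1v_\alpha^{1/2}=o(1).\tag{D.3}$$

*Step 2: parts (ii) and (iii).* By (D.2), $x_\alpha(\lambda)=z_\alpha^2\max_i\lambda_i+O(z_\alpha)$. Part (ii) follows from this, (D.3) and Theorem 3.1(i).

By (D.2) again, for $x>K_1^2$,

$$\mathbb P(\sqrt\kappa Z>\sqrt x)\le\mathrm{FA}_{C^\star}(x\tau)\le\overline{\mathrm{FA}}(x\tau)\le\mathbb P(\sqrt\kappa Z>\sqrt x-K_1).$$

If $\mathrm{FA}_{C_1}(x\tau)=\alpha$, then $\sqrt x=z_\alpha/\pi+O(1)$. Since $z_\alpha^2\sim2\log(1/\alpha)$, part (iii) follows.

*Step 3: the smaller eigenvalues have a bounded effect.* We claim that, for small $\alpha$,

$$\lambda_1=\kappa\ \text{ and }\ \sum_{i\ge2}\lambda_i\le\kappa/2\qquad\Longrightarrow\qquad x_\alpha(\lambda)\le x_\alpha(\lambda^\star)+K_2.\tag{D.4}$$

Let $Q(x)=\mathbb P(\kappa N_1>x)$ and $f=f_{(\kappa,0,\dots)}$. For large $x=f(z)^2$, we have $Q(x)=1-\Phi(z)$. By (D.2), $\log Q$ is locally Lipschitz there, and almost everywhere

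$$-(\log Q)'(x)=\frac{\Phi'(z)}{\{1-\Phi(z)\}(f^2)'(z)}.$$

This tends to $1/(2\kappa)$ as $x\to\infty$, uniformly in $\tau$. Choose $x_0$, independent of $\tau$, beyond which it lies between $1/(4\kappa)$ and $3/(4\kappa)$. Since $Q(x_0)\ge\mathbb P(\sqrt\kappa Z>\sqrt{x_0})$, we obtain, for $x\ge x_0$ and $r\ge0$,

$$Q(x+r)\le e^{-r/(4\kappa)}Q(x),\qquad Q(x-r)\le Ke^{3r/(4\kappa)}Q(x).$$

Now $M_\lambda\le\kappa N_1+R$, where $R=\sum_{i\ge2}\lambda_iN_i$ is independent of $N_1$. By Jensen's inequality and (D.2),

$$\mathbb Ee^{3R/(4\kappa)}\le\mathbb Ee^{3N_1/8}\le\mathbb Ee^{3(Z_++K_1)^2/8}<\infty.$$

After enlarging $K$, it follows that, for $x\ge x_0$,

$$\mathbb P(M_\lambda>x+K_2)\le\mathbb E\,Q(x+K_2-R)\le KQ(x+K_2)\le Ke^{-K_2/(4\kappa)}Q(x).$$

For $K_2$ large enough, this is at most $Q(x)\le\mathbb P(M_{\lambda^\star}>x)$. Taking $x=x_\alpha(\lambda^\star)$, which exceeds $x_0$ for small $\alpha$, proves (D.4).

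*Step 4: the worst quantile.* Fix $\theta\in(0,1)$.

Suppose first that $\|\lambda(C)-\lambda^\star\|_1\le\theta\kappa/4$, and put $\lambda'=\lambda^\star+\theta^{-1}\{\lambda(C)-\lambda^\star\}_+$. By Theorem 3.1,

$$\lambda_1'=\kappa,\qquad\sum_{i\ge2}\lambda_i'\le\frac5{24}-\kappa+\frac\kappa4\le\frac\kappa2.$$

Moreover, $\lambda(C)\le(1-\theta)\lambda^\star+\theta\lambda'$ componentwise. Lemma A.2, (D.3) and (D.4) give

$$x_\alpha(C)\le(1-\theta)\,\mathrm{es}_\alpha(\lambda^\star)+\theta\,\mathrm{es}_\alpha(\lambda')\le x_\alpha(\lambda^\star)+\theta K_2+o(1).$$

By Theorem 3.1(iii), there is $\kappa_\theta<\kappa$ such that all the other copulas satisfy $\lambda_1(C)\le\kappa_\theta$. For these and for small $\alpha$, (D.2) gives

$$x_\alpha(C)\le(\sqrt{\kappa_\theta}\,z_\alpha+K_1)^2\le\kappa z_\alpha^2\le x_\alpha(\lambda^\star).$$

Since $\theta$ is arbitrary,

$$\bar x_\alpha-x_\alpha(\lambda^\star)\to0.\tag{D.5}$$

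*Step 5: part (i).* Fix $\varepsilon>0$ and let $\alpha'=(1+\varepsilon)\alpha$. By (D.2),

$$x_\alpha(\lambda^\star)-x_{\alpha'}(\lambda^\star)=\kappa(z_\alpha^2-z_{\alpha'}^2)+O(z_\alpha-z_{\alpha'})\to2\kappa\log(1+\varepsilon)>0.$$

With (D.5) at level $\alpha'$, this gives $\bar x_{\alpha'}\le x_\alpha(\lambda^\star)$ for small $\alpha$.

If $\mathrm{FA}_{C^\star}(x\tau)\le\alpha$, then $x\ge x_\alpha(\lambda^\star)\ge\bar x_{\alpha'}$, so $\overline{\mathrm{FA}}(x\tau)\le(1+\varepsilon)\alpha$. Conversely, $f_{\lambda^\star}$ is strictly increasing for large $z$. The choice $x=x_\alpha(\lambda^\star)$ therefore gives $\overline{\mathrm{FA}}(x\tau)\ge\mathrm{FA}_{C^\star}(x\tau)=\alpha$. ∎

## References

Adler, R. J. and Brown, L. D. (1986). Tail behaviour for suprema of empirical processes. *Ann. Probab.* **14** 1–30.

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* **23** 193–212.

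Bastian, P. and Kutta, T. (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.

Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators*. Academic Press.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bickel, P. J. (1969). A distribution free version of the Smirnov two sample test in the $p$-variate case. *Ann. Math. Statist.* **40** 1–23.

Boeckel, M., Spokoiny, V. and Suvorikova, A. (2018). Multivariate Brenier cumulative distribution functions and their application to non-parametric testing. arXiv:1809.04090.

Boniece, B. C., Horváth, L. and Trapani, L. (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. *Econometrica* **64** 1045–1065.

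Cotterill, D. S. and Csörgő, M. (1982). On the limiting distribution of and critical values for the multivariate Cramér–von Mises statistic. *Ann. Statist.* **10** 233–244.

Dette, H. and Gösmann, J. (2020). A likelihood ratio approach to sequential change point detection for a general class of parameters. *J. Amer. Statist. Assoc.* **115** 1361–1377.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53** 281–301.

Holmes, M., Kojadinovic, I. and Verhoijsen, A. (2022). Multi-purpose open-end monitoring procedures for multivariate observations based on the empirical distribution function. arXiv:2201.10311.

Kojadinovic, I. and Verdier, G. (2021). Nonparametric sequential change-point detection for multivariate time series based on empirical distribution functions. *Electron. J. Stat.* **15** 773–829. arXiv:2004.12322.

Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces, 9* 271–272. Birkhäuser.

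Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* **27** 1922–1938.

Marshall, A. W. and Proschan, F. (1965). An inequality for convex functions involving majorization. *J. Math. Anal. Appl.* **12** 87–90.

Nelsen, R. B. (2006). *An Introduction to Copulas*, 2nd ed. Springer.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *J. Bank. Finance* **26** 1443–1471.

Rosenblatt, M. (1952). Limit theorems associated with variants of the von Mises statistic. *Ann. Math. Statist.* **23** 617–623.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* **126** 184–202.
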